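\documentclass[conference,a4paper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Scalable Information Bottleneck and Entropy Characterization for Two Degraded Chains of Finite-Alphabet Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the scalable information bottleneck, an observation is described in $T$ nested stages to decoders with side information. Its block relevance is a difference of two mutual informations. It is therefore an instance of the entropy characterization problem of Csisz\'ar, K\"orner and Marton, whose classical solution covers one description and two channels. For finite-alphabet memoryless sources, we give a single-letter solution for any number of nested descriptions and any number of channels. The channels whose information is bounded above must form one degraded chain, those whose information is bounded below must form another, and each chain must follow the order of the stages. No relation between the chains is needed, and the formula fails if either chain assumption is dropped. This determines the relevance-complexity region for every finite source with degraded side information. For one description, we also find exactly which degradation orders guarantee that the same formula gives the entire entropy region. Finally, we treat general losses when decoders with degraded side information receive feedback. We find the optimal region for two stages with arbitrary targets and feedback, and for any number of stages when the observation itself is fed back.
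\end{abstract}

\section{Introduction}
A good representation of an observation $Y$ is short and retains what is needed to predict a target $X$. The Information Bottleneck (IB) \cite{tishby} measures these two properties by mutual information and calls them complexity and relevance. Mahvari, Kobayashi and Zaidi \cite{mkz} posed a scalable version. The encoder emits $T$ messages, and decoder $t$ combines the first $t$ of them, denoted by $W_t$, with side information $Y_t$ that improves with $t$. They stated a single-letter region for discrete sources and evaluated it for Gaussian vectors.

The relevance in \cite{mkz} is the block quantity $I(X^n;W_t,Y_t^n)$, which is not an average of per-letter losses. We show that the discrete region stated in \cite{mkz} can be too large, and that the rate-distortion region of Tian and Diggavi \cite{td}, from which it was adapted, can be too small. Up to a constant, the relevance equals $I(W_t;X^n,Y_t^n)-I(W_t;Y_t^n)$. One must therefore know which values the informations $I(W_t;C^n)$ can take simultaneously, as $C$ ranges over $2T$ noisy versions of $Y$. For a single description, this is the entropy characterization problem \cite[Ch.~15]{ck}, to which source networks with one helper reduce \cite{ck80}. Its classical solution covers $Y$ and two further channels \cite{km,ck,opec}; see also \cite{gw}.

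All our results concern memoryless sources with finite alphabets. The main one, Theorem~\ref{thm:main}, solves the problem for any number of nested descriptions and two degraded chains of any length, each following the order of the stages. Information is to be kept small along one chain and large along the other. The optimal codes quantize in layers and bin the layers, possibly so heavily that their recipient cannot decode them. The scalable IB region follows as a corollary. Theorem~\ref{thm:order} concerns one description and the entire entropy region. A degradation order guarantees that these codes exhaust it if and only if each channel is incomparable with at most one other.

Block relevance can also be read as the logarithmic loss of a decoder that is told each label after predicting it. This leads to a model with feedback and general losses, such as classification error. Under degraded side information, Theorem~\ref{thm:two} solves it for two stages with arbitrary targets and feedback. Theorem~\ref{thm:full} solves it for any $T$ when the observation is fed back, and there the formula of \cite{mkz} is exact.

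Without feedback, per-letter losses with degraded side information were settled in \cite{hb,sm,td}. Block relevance gives the exponent of testing against conditional independence, known for one detector \cite{ac,rw} and for successive refinement without side information \cite{tc}. For two detectors, one of which has side information, Salehkalaibar, Wigger and Timo \cite{swt} obtained the region under a less-noisy condition. Theorem~\ref{thm:two} removes that condition. Two-channel tradeoffs between revealing and hiding appear in \cite{vp,courtade}.

Our converses use the telescoping identity of \cite{km,ck}. Nair and El Gamal \cite{neg} used nested auxiliaries of the same kind for three receivers. The new step in Theorem~\ref{thm:main} is a matching of the terms of the objective. It keeps all auxiliaries in one chain and also prescribes the optimal binning. The random binning estimate is of the type studied in \cite{yag}.

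\section{Problem Formulation}
Logarithms are binary, and $Y^n=(Y(1),\dots,Y(n))$ is i.i.d. A \emph{channel} is a finite random variable $C$ specified by $P_{C|Y}$, and $C^n$ is its memoryless output on $Y^n$. We write $C\preceq C'$ if $C$ is a stochastically degraded version of $C'$. Thus $\emptyset\preceq C\preceq Y$, where $\emptyset$ is a constant.

Auxiliary variables are also channels, and are conditionally independent of all source variables given $Y$. A chain $U_1\preceq\dots\preceq U_L$ is realized so that each member is a function of the next. To do so, couple the members as a Markov chain and append to each its predecessors. We put $U_0=\emptyset$. If $U\preceq U'$ and $C\preceq C'$, then
\begin{equation}\label{eq:super}
I(U;C')-I(U;C)\le I(U';C')-I(U';C),
\end{equation}
because under $U-U'-Y-C'-C$ the two sides are $I(U;C'|C)$ and $I(U';C'|C)$.

\begin{definition}
A $T$-stage code of length $n$ is a list of maps $\phi_t:\mathcal Y^n\to[M_t]$. Its descriptions are $W_t=(\phi_1(Y^n),\dots,\phi_t(Y^n))$, and its \emph{profile} is
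\[
F_t(C)=\tfrac1n I(W_t;C^n).
\]
\end{definition}

Decoder $t$ has side information $Y_t$ and a target $X_t$.

\begin{definition}
The \emph{relevance-complexity region} is the closure of the set of nonnegative tuples $(\Delta_t,R_t)_{t\in[T]}$ for which some code satisfies, for all $t$,
\[
R_t\ge\tfrac1n\log M_t,\qquad \Delta_t\le\tfrac1n I(X_t^n;W_t,Y_t^n).
\]
\end{definition}

The model of \cite{mkz} is the case
\begin{equation}\label{eq:mkzmodel}
X_t=X\ \text{ for all }t,\qquad (X,Y)-Y_T-\dots-Y_1 .
\end{equation}
Its decoders output a distribution on $\mathcal X^n$, and the posterior is an optimal output. By the chain rule,
\begin{equation}\label{eq:rel}
\tfrac1n I(X_t^n;W_t,Y_t^n)=I(X_t;Y_t)+F_t(X_t,Y_t)-F_t(Y_t).
\end{equation}

Two regions will serve for comparison. Both use a chain $U_1\preceq\dots\preceq U_T$ and require $\Delta_t\le I(X_t;U_t,Y_t)$. The rate constraints of \cite{td} and \cite{mkz} are, respectively,
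\begin{align}
\textstyle\sum_{s\le t}R_s&\ge\textstyle\sum_{s\le t}I(U_s;Y|U_{s-1},Y_s),\label{eq:td}\\
\textstyle\sum_{s\le t}R_s&\ge I(U_t;Y|Y_t).\label{eq:mkz}
\end{align}

\begin{remark}\label{rem:ht}
Suppose that detector $t$ sees $(W_t,X_t^n,Y_t^n)$ and tests $P_{YY_tX_t}$ against $P_{YY_t}P_{X_t|Y_t}$, with vanishing type-I error. The divergence between the two laws of its data is $I(W_t;X_t^n|Y_t^n)$. As in \cite{ac,rw}, Stein's lemma on repeated blocks and data processing show that the achievable type-II exponents are the nonnegative tuples $\theta_t=\Delta_t-I(X_t;Y_t)$ from the region above.
\end{remark}

\section{Scalable IB and Two Degraded Chains}
\subsection{System Model and Main Results}
Fix two chains of channels,
\[
A_1\preceq\dots\preceq A_p,\qquad B_1\preceq\dots\preceq B_q .
\]
Attach $A_j$ to stage $\sigma_j\in[T]$ and $B_k$ to stage $\tau_k\in[T]$, where
\[
\sigma_1\le\dots\le\sigma_p,\qquad \tau_1\le\dots\le\tau_q .
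\]
Channels may repeat, and a stage may carry any number of them. Nothing is assumed about how $A_j$ compares with $B_k$. Let $\mathcal R$ be the closure of the set of real tuples $(r_t,a_j,b_k)$ for which some code satisfies, for all $t,j,k$,
\[
r_t\ge\tfrac1n\textstyle\sum_{s\le t}\log M_s,\quad a_j\ge F_{\sigma_j}(A_j),\quad b_k\le F_{\tau_k}(B_k).
\]

\begin{definition}
Take a chain $U_1\preceq\dots\preceq U_L$, write $\iota_l(C)=I(U_l;C)-I(U_{l-1};C)$, and choose numbers
\begin{equation}\label{eq:rho}
\iota_l(Y)\ge\rho_{1,l}\ge\dots\ge\rho_{T,l}\ge0,\qquad l\in[L].
\end{equation}
The resulting \emph{layered profile} is
\begin{equation}\label{eq:layer}
f_t(C)=\max_{0\le x\le L}\Big\{I(U_x;C)-\sum_{l\le x}\rho_{t,l}\Big\}.
\end{equation}
\end{definition}

Here $\rho_{t,l}$ is the part of the rate of layer $l$ that binning still withholds at stage $t$. When $T=1$ we omit the index $t$.

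\begin{theorem}\label{thm:main}
For two chains attached to the stages as above, $(r_t,a_j,b_k)\in\mathcal R$ if and only if some convex combination $f$ of layered profiles satisfies, for all $t,j,k$,
\begin{equation}\label{eq:main}
r_t\ge f_t(Y),\qquad a_j\ge f_{\sigma_j}(A_j),\qquad b_k\le f_{\tau_k}(B_k).
\end{equation}
It suffices to take $L=p+q$ and $|\mathcal U_l|\le(|\mathcal Y|+L(L+1))^l$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:lemmas} and~\ref{app:main}.
\end{proof}

\begin{corollary}\label{cor:ib}
Suppose that $Y_t\preceq Y_{t+1}$ and $(X_t,Y_t)\preceq(X_{t+1},Y_{t+1})$ for all $t<T$, as is the case under \eqref{eq:mkzmodel}. The relevance-complexity region consists of the nonnegative tuples with
\begin{align*}
\textstyle\sum_{s\le t}R_s&\ge f_t(Y),\\
\Delta_t&\le I(X_t;Y_t)+f_t(X_t,Y_t)-f_t(Y_t)
\end{align*}
for all $t$, where $f$ is some convex combination of layered profiles with $2T$ layers.
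\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $A_t=Y_t$, $B_t=(X_t,Y_t)$ and $\sigma_t=\tau_t=t$, and use \eqref{eq:rel}. Cumulative rate constraints suffice, since sending a bit at an earlier stage lowers no relevance.
\end{proof}

\begin{remark}
By Remark~\ref{rem:ht}, the corollary also gives the exponent region for $T$ detectors under the same assumptions. Another choice in Theorem~\ref{thm:main} is $B_t=X$ and $A_t=S$ at every stage, where $S$ is any sensitive attribute. It gives the scalable tradeoff among complexity, relevance and leakage, for every joint law of $(X,Y,S)$. The case $T=p=q=1$ belongs to the classical theory \cite{ck,opec}.
\end{remark}

Theorem~\ref{thm:main} bounds each information in one direction. For $T=1$, one may also ask for the \emph{entire entropy region} of a family $(C_\pi)_{\pi\in\Pi}$. This is the closure of the set of all vectors $(F(C_\pi))_{\pi\in\Pi}$. Let $\Pi$ be a finite partially ordered set. The family \emph{respects} $\Pi$ if $\pi\le\pi'$ implies $C_\pi\preceq C_{\pi'}$.

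\begin{theorem}\label{thm:order}
Let $T=1$.

(i) If each element of $\Pi$ is incomparable with at most one other, then for every source and every family that respects $\Pi$, the entire entropy region is the set of vectors $(f(C_\pi))_{\pi\in\Pi}$ with $f$ layered.

(ii) For every other $\Pi$, there are a four-letter source and a family that respects $\Pi$ whose entire entropy region is strictly larger than the closed convex hull of these vectors.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:order}.
\end{proof}

Part (i) is a short extension of the classical case, in which $Y$ lies above two incomparable channels. Part (ii) shows that no other order admits this extension.

\subsection{Examples}
The first two examples satisfy \eqref{eq:mkzmodel} with $T=2$ and $Y_1=\emptyset$.

\begin{example}[\eqref{eq:mkz} is too large]
Let $Y',Y'',K$ be independent fair bits. Put $Y=(Y',Y'')$, $X=(Y',Y''\oplus K)$ and $Y_2=(Y',K)$. With $U_1=Y'$ and $U_2=Y$, region \eqref{eq:mkz} contains $(\Delta_1,\Delta_2,R_1,R_2)=(1,2,1,0)$. However, every code has $n\Delta_1\le I(W_2;Y'^n)$ and $n\Delta_2\le n+I(W_2;Y''^n|Y'^n)$. Hence $\Delta_1+\Delta_2\le1+R_1+R_2$, which excludes this point.
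\end{example}

\begin{example}[\eqref{eq:td} is too small]\label{ex:bec}
Let $X=Y$ be a fair bit, let $Y_2$ be $Y$ erased with probability $\frac12$, and let $(R_1,R_2)=(\frac12,0)$. If $\Delta_2=1$, then \eqref{eq:td} requires $\frac12\ge I(U_1;Y)+\frac12H(Y|U_1)$, which forces $\Delta_1=0$. A single layer $U_1=Y$ with $\rho_{1,1}=\rho_{2,1}=\frac12$ has $f_t(Y)=\frac12$ and $f_t(Y_2)=0$. It achieves $\Delta_2=1$ together with $\Delta_1=\frac12$.
\end{example}

The next two examples have $T=1$ and three channels. They show that Theorem~\ref{thm:main} needs both chain assumptions. The first compares one letter with two, as Nair and Yazdanpanah \cite{ny} did for a three-receiver broadcast channel.

\begin{example}[The $A$'s do not form a chain]\label{ex:A}
Let $Y$ be uniform on $\{\pm1\}^2$ and let $\epsilon>0$ be small. Each channel picks a vector $v$ uniformly from a list of two. It outputs $v$ and a sign $S$ with $\EE[S|Y,v]=\epsilon v^{\mathsf T}Y$. The lists are
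\begin{gather*}
A:\{(2,0),(0,0)\},\qquad A':\{(1,1),(0,1)\},\\
B:\{(1,1),(0,0)\}.
\end{gather*}
Note that $B\preceq A'$. Let $\psi(x)=1-h_2(\frac{1+x}2)=\kappa x^2+O(x^4)$, where $h_2$ is the binary entropy and $\kappa>0$. For any $U$, put $\xi=\EE[Y|U]$. Then $I(U;C)=\EE\,\psi(\epsilon v^{\mathsf T}\xi)$, so
\begin{multline*}
2I(U;A)+3I(U;A')-5I(U;B)\\
=\tfrac12\EE\big[2\psi(2\epsilon\xi_1)+3\psi(\epsilon\xi_2)-2\psi(\epsilon(\xi_1+\xi_2))\big].
\end{multline*}
The bracket equals $\kappa\epsilon^2(2\xi_1^2+(2\xi_1-\xi_2)^2)+O(\epsilon^4|\xi|^4)$. For small $\epsilon$ it is nonnegative on all of $[-1,1]^2$. Given a layered profile, use the index that attains $f(B)$ in \eqref{eq:layer} to bound $f(A)$ and $f(A')$ from below. The terms $\rho_l$ cancel, and
\begin{equation}\label{eq:sep}
2f(A)+3f(A')-5f(B)\ge0 .
\end{equation}

Now take two independent letters $Y,\tilde Y$ and a sign $W$ with $\EE[W|Y,\tilde Y]=Y^{\mathsf T}G\tilde Y$, where $G=\frac12\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Given $v,\tilde v$, the pmf of $(W,S,\tilde S)$ is $\frac18(1+ws\tilde s\,\epsilon^2v^{\mathsf T}G\tilde v)$. Hence $I(W;C,\tilde C)=\EE\,\psi(\epsilon^2v^{\mathsf T}G\tilde v)$. For $C=A,A',B$ this equals
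\[
0,\qquad \tfrac14\psi(\epsilon^2)+\tfrac12\psi(\epsilon^2/2),\qquad \tfrac14\psi(\epsilon^2).
\]
The combination with weights $2,3,-5$ is $-\frac18\kappa\epsilon^4+O(\epsilon^8)<0$. Apply Lemma~\ref{lem:ach} to the source $(Y,\tilde Y)$ with the single layer $W$ and $\rho_1=0$. This gives codes whose profiles violate \eqref{eq:sep}.
\end{example}

\begin{example}[The $B$'s do not form a chain]
Let $Y=(B,B')$ consist of two independent fair bits, and let $A$ be $Y$ erased with probability $\frac12$. Code the two bit sequences separately as in Example~\ref{ex:bec}. Informations add given the erasure pattern, so $F(A)\to0$, while $F(B),F(B')\to\frac12$.

For a layered profile, let $x$ and $x'$ attain $f(B)$ and $f(B')$, with $x\le x'$ by symmetry. We have $I(U_x;Y)\ge I(U_x;B)$ and $I(U_{x'};Y)\ge I(U_x;B)+I(U_{x'};B')$. Therefore
\begin{align*}
&f(B)+f(B')-2f(A)\\
&\le I(U_x;B)-\tfrac12I(U_x;Y)+I(U_{x'};B')-\tfrac12I(U_{x'};Y)\\
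&\le\tfrac12I(U_{x'};B')\le\tfrac12 .
\end{align*}
The separate codes approach the value $1$.
\end{example}

\section{Scalable IB with Feedback and General Losses}
Let decoder $t$ also receive a feedback signal $Z_t$ with unit delay. All source variables are jointly i.i.d. over time. The prediction $\hat X_t(i)$ may depend on $W_t$, on $Y_t^n$ and on $Z_t(1),\dots,Z_t(i-1)$. The loss $d_t$ is either a real function on finite alphabets or the logarithmic loss. The \emph{rate-loss region} is the closure of the set of tuples $(R_t,D_t)$ for which some code and decoders satisfy
\[
R_t\ge\tfrac1n\log M_t,\qquad D_t\ge\tfrac1n\textstyle\sum_i\EE\,d_t(X_t(i),\hat X_t(i)).
\]
For an auxiliary $V$, define $D_t^*(V)=\min_g\EE\,d_t(X_t,g(V,Y_t))$.

With $Z_t=X_t$ and the logarithmic loss, the chain rule shows that the least loss of a code is $\frac1nH(X_t^n|W_t,Y_t^n)$. The model thus contains the scalable IB, with $\Delta_t=H(X_t)-D_t$.

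\begin{theorem}\label{thm:two}
Let $T=2$ and $Y_1\preceq Y_2$, with arbitrary targets and feedback signals. The rate-loss region consists of the tuples with $R_1,R_2\ge0$ such that, for some $V_1\preceq U\preceq V_2$,
\begin{align*}
R_1&\ge\Gamma:=I(V_1;Y|Y_1)+I(U;Y|V_1,Y_1,Z_1),\\
R_1+R_2&\ge I(V_2;Y|U,Y_2)+\max\{\Gamma,\,I(U;Y|Y_2)\},\\
D_t&\ge D_t^*(V_t),\qquad t=1,2 .
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:full}
Let $Y_1\preceq\dots\preceq Y_T$ and $Z_t=Y$ for all $t$. The rate-loss region consists of the tuples with nonnegative rates such that, for some $V_1\preceq\dots\preceq V_T$ and all $t$,
\[
\textstyle\sum_{s\le t}R_s\ge I(V_t;Y|Y_t),\qquad D_t\ge D_t^*(V_t).
\]
\end{theorem}
\begin{proof}
Both theorems are proved in Appendix~\ref{app:feedback}. The auxiliary alphabets can be bounded in terms of $|\mathcal Y|$ and $T$.
\end{proof}

\begin{remark}
For $Z_1=\emptyset$, one may take $V_1=U$ in Theorem~\ref{thm:two}, which recovers the two-stage region of \cite{sm,td}. For $Z_t=X_t$ and the logarithmic loss, it gives the two-detector exponent region: replace the loss constraints by $\theta_t\le I(V_t;X_t|Y_t)$. The case $Y_1=\emptyset$, $R_2=0$ is the Heegard--Berger testing problem of \cite{swt}, now without the less-noisy condition. The inner bound in \cite{swt} has the rate constraint \eqref{eq:td}, so by Example~\ref{ex:bec} it is not tight in general.
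\end{remark}

\begin{remark}
Feedback to a source decoder is often called feed-forward. It does not lower the Wyner--Ziv rate of a single decoder \cite{mw}, although it helps with multiple descriptions \cite{vpr}. Theorem~\ref{thm:full} shows that here it turns \eqref{eq:td} into \eqref{eq:mkz}. Consider Example~\ref{ex:bec} under classification error, with $D_2=0$. Without feedback, decoder 1 has error $\frac12$. With feedback, its optimal error is $h_2^{-1}(\frac12)\approx0.11$, the same as if decoder 2 were absent. General losses with $T\ge3$ and noisy feedback are not settled here.
\end{remark}

\appendices
\section{Four Lemmas}\label{app:lemmas}
Let $J$ be uniform on $[n]$ and independent of the source.

\begin{lemma}\label{lem:cover}
Fix a chain $U_1\preceq\dots\preceq U_L$ and finitely many channels. Along some sequence $n\to\infty$, there are functions $m_1,\dots,m_L$ of $Y^n$ and sequences $u_l^n$ determined by $m^l=(m_1,\dots,m_l)$ with the following properties.

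(a) The law of $(u_l(J),Y(J))$ tends to that of $(U_l,Y)$.

(b) For each of the channels $C$, the variable $-\frac1n\log P(m^l|C^n)$ tends to $I(U_l;Y|C)$ in probability, and so does its mean.
\end{lemma}
\begin{proof}
The standard successive refinement code \cite[Ch.~13]{egk} has indices $m_l$ of rate $\iota_l(Y)+o(1)$. Its codewords are jointly typical with $Y^n$ with probability tending to one, for a typicality parameter tending to zero. This gives (a). We have
\begin{align*}
H(C^n|m^l)&\le nH(C(J)|u_l(J)),\\
H(Y^n|m^l,C^n)&\le nH(Y(J)|u_l(J),C(J)).
\end{align*}
Hence $I(m^l;C^n)\ge nI(U_l;C)-o(n)$ and $H(m^l|C^n)\ge nI(U_l;Y|C)-o(n)$. The two left sides add up to $H(m^l)\le nI(U_l;Y)+o(n)$, so both bounds are tight. This proves convergence of the mean in (b). Concatenating sufficiently many copies of each code gives convergence in probability, by the law of large numbers.
\end{proof}

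\begin{lemma}\label{lem:ach}
For any layered profile $f$ and any finite set of channels, there are codes with $\frac1n\sum_{s\le t}\log M_s\to f_t(Y)$ and $F_t(C)\to f_t(C)$ for all $t$ and all $C$ in the set.
\end{lemma}
\begin{proof}
Add $\emptyset$ to the set and apply Lemma~\ref{lem:cover}. For each $l$, assign to every value of $m^l$ an independent string of fair bits. Put $\gamma_{t,l}=\iota_l(Y)-\rho_{t,l}$ and $N_{t,l}=\lfloor n\gamma_{t,l}\rfloor$. Let $W_t$ consist of the first $N_{t,l}$ bits of the string of $m^l$, for every $l$. By \eqref{eq:rho}, these descriptions are nested and have limiting rate $\sum_l\gamma_{t,l}=f_t(Y)$. Define
\[
\varphi_t(C)=\min_{0\le x\le L}\Big\{I(U_x;Y|C)+\sum_{l>x}\gamma_{t,l}\Big\}.
\]
For every assignment and every $x$, we have $H(W_t|C^n)\le H(m^x|C^n)+\sum_{l>x}N_{t,l}$. Thus $H(W_t|C^n)\le n\varphi_t(C)+o(n)$, uniformly over assignments.

Two values of $m^L$ whose longest common prefix has length $x$ receive the same $W_t$ with probability $2^{-\sum_{l>x}N_{t,l}}$. So for fixed $(m^L,c^n)$, the average over assignments of $P(W_t=W_t(m^L)|c^n)$ is at most
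\[
\sum_{x=0}^LP(m^x|c^n)\,2^{-\sum_{l>x}N_{t,l}} .
\]
By Jensen's inequality, the average of $H(W_t|C^n)$ is at least
\[
\EE\min_x\Big\{-\log P(m^x|C^n)+\sum_{l>x}N_{t,l}\Big\}-\log(L+1).
\]
The minimum is nonnegative, so Lemma~\ref{lem:cover}(b) bounds this below by $n\varphi_t(C)-o(n)$.

The gaps to the upper bound are therefore nonnegative with mean $o(n)$. Some assignment makes their sum over the finitely many pairs $(t,C)$ equal to $o(n)$. For it, $F_t(C)\to\varphi_t(\emptyset)-\varphi_t(C)$. Since $\varphi_t(\emptyset)=\sum_l\gamma_{t,l}$, this limit is $f_t(C)$.
\end{proof}

For a description $W$ and channels $P,Q$, put
\[
[W,P,Q]=(J,W,P^{<J},Q^{>J}),
\]
where the superscripts select the letters before and after $J$. We regard this variable as a channel with input $Y(J)$.

\begin{lemma}[\cite{km,ck}]\label{lem:id}
For $U=[W_t,P,Q]$,
\begin{equation}\label{eq:id}
F_t(P)-F_t(Q)=I(U;P)-I(U;Q).
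\end{equation}
If $t\le s$, $P\preceq P'$ and $Q\preceq Q'$, then $[W_t,P,Q]\preceq[W_s,P',Q']$.
\end{lemma}
\begin{proof}
Let $S_i=(P^{<i},Q^{>i})$, which is independent of letter $i$. Then
\begin{multline*}
I(W_t;S_i,P(i))-I(W_t;S_i,Q(i))\\
=I(W_t,S_i;P(i))-I(W_t,S_i;Q(i)).
\end{multline*}
Summed over $i$, the left side telescopes to $nF_t(P)-nF_t(Q)$, which gives \eqref{eq:id}. For the second claim, discard the later messages and apply the degrading channels letter by letter.
\end{proof}

\begin{lemma}\label{lem:card}
Let $g_1,\dots,g_K$ be real functions on the distributions of $Y$. Any chain of length $L$ can be replaced by one with $|\mathcal U_l|\le(|\mathcal Y|+KL)^l$ and the same values of all $\EE\,g_k(P_{Y|U_l})$.
\end{lemma}
\begin{proof}
The values of the chain form a tree of depth $L$. Starting at the root, reweight the children of each node while keeping their subtrees. Preserve the node's posterior and its conditional averages of every $g_k$ at every greater depth. These are at most $|\mathcal Y|-1+KL$ linear conditions. By Carath\'eodory's theorem, $|\mathcal Y|+KL$ children suffice.
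\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Concatenating codes averages their rates and profiles. Hence Lemma~\ref{lem:ach} proves achievability.

For the converse, consider the tuples that satisfy \eqref{eq:main} with the stated bounds on $L$ and the alphabets. They form the sum of a compact convex set and an orthant. A point outside this set is strictly separated from it by a functional with nonnegative weights $\mu_t,\alpha_j,\beta_k$ on $r_t,a_j,-b_k$. By compactness the weights may be taken rational, and hence integer. Put
\[
\Lambda(F)=\sum_t\mu_tF_t(Y)+\sum_j\alpha_jF_{\sigma_j}(A_j)-\sum_k\beta_kF_{\tau_k}(B_k).
\]
Every code has $\frac1n\sum_{s\le t}\log M_s\ge F_t(Y)$. It therefore suffices to find, for each code, a layered profile $f$ of the stated size with $\Lambda(f)\le\Lambda(F)$.

\emph{Step 1: Matching the terms.}
Put $A_0=\emptyset$ and $A_{p+1}=Y$. Create $\alpha_j$ \emph{tokens} of rank $j$ and stage $\sigma_j$ for each $j\in[p]$. Create $\mu_t$ tokens of rank $p+1$ and stage $t$ for each $t$. A token of rank $j$ and stage $s$ stands for one term $F_s(A_j)$ of $\Lambda$.

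List the $L'=\sum_k\beta_k$ negative terms as $-F_{t_l}(B_{k_l})$, $l\in[L']$, with $k_l$ nondecreasing. Then $t_l=\tau_{k_l}$ is also nondecreasing. Process $l=L',\dots,1$ in this order. Match $l$ to a token of highest rank among the unused tokens of stage at least $t_l$, and call this rank $j_l$. If there is no such token, put $j_l=0$. The matching has two properties.

(G) Suppose a token of rank $j$ and stage $s$ is never used, or is matched to some $x<l$. If $t_l\le s$, then $j_l\ge j$.

(M) If $x<l$ and $j_x,j_l\in[p]$, then $j_x\le j_l$.

Property (G) holds because the token was available when $l$ was processed. For (M), suppose $j_x>j_l$. Then $\sigma_{j_x}\ge\sigma_{j_l}\ge t_l$, and (G) gives $j_l\ge j_x$, a contradiction.

\emph{Step 2: A lower bound with one chain of auxiliaries.}
Let $\bar\jmath_l$ be the largest $j_x\le p$ with $x\le l$, or $0$ if there is none. Define
\[
U_l=\begin{cases}U_{l-1},&j_l=p+1,\\ [W_{t_l},B_{k_l},A_{\bar\jmath_l}],&j_l\le p.\end{cases}
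\]
By Lemma~\ref{lem:id}, this is a chain. We claim that
\begin{equation}\label{eq:pair}
F_{t_l}(A_{j_l})-F_{t_l}(B_{k_l})\ge e_l:=I(U_l;A_{j_l})-I(U_l;B_{k_l}).
\end{equation}
There are three cases.
\begin{itemize}
\item If $j_l\in[p]$, then $\bar\jmath_l=j_l$ by (M), and \eqref{eq:id} gives equality.
\item If $j_l=p+1$, then $U_l\preceq[W_{t_l},B_{k_l},Y]$. Use \eqref{eq:id} and \eqref{eq:super}.
\item If $j_l=0$, then $U_l\succeq[W_{t_l},B_{k_l},\emptyset]$. Use \eqref{eq:id} and data processing.
\end{itemize}
Each $F_s(C)$ is nonnegative and nondecreasing in $s$. We may thus drop the unused tokens and lower each used token to the stage of its partner. This yields
\begin{equation}\label{eq:lower}
\Lambda(F)\ge\textstyle\sum_le_l .
\end{equation}

\emph{Step 3: A layered profile that meets the bound.}
Let $z(t)$ be the largest $l$ with $j_l=0$ and $t_l\le t$, or $0$ if there is none. Define
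\[
\rho_{t,l}=\begin{cases}0,&l\le z(t),\\ \iota_l(A_{j_l}),&l>z(t)\text{ and }t_l\le t,\\ \iota_l(Y),&t_l>t.\end{cases}
\]
In words, layer $l$ is withheld before stage $t_l$, is then binned for $A_{j_l}$, and is disclosed once $z(t)\ge l$. By \eqref{eq:super}, $\iota_l$ is monotone in the degradation order. Since $z$ is nondecreasing, \eqref{eq:rho} holds. Let $f$ be the resulting profile, and put $h_x=\sum_{l\le x}\rho_{t_x,l}$ and $h_0=0$. By \eqref{eq:layer},
\begin{equation}\label{eq:gain}
f_{t_x}(B_{k_x})\ge I(U_x;B_{k_x})-h_x .
\end{equation}
If $j_x=0$, then $x\le z(t_x)$, so $h_x=0$.

Now take a token of rank $j\ge1$ and stage $s$. Let $x$ be its partner, with $x=0$ if it is unused. We claim that
\begin{equation}\label{eq:cost}
f_s(A_j)=I(U_x;A_j)-h_x .
\end{equation}
The left side is the largest partial sum of the sequence $\iota_l(A_j)-\rho_{s,l}$, so we examine the signs of its terms.

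First let $l>x$. If $t_l\le s$, then (G) gives $j_l\ge j\ge1$. Consequently $z(s)\le x$, and $\rho_{s,l}=\iota_l(A_{j_l})\ge\iota_l(A_j)$. If $t_l>s$, then $\rho_{s,l}=\iota_l(Y)\ge\iota_l(A_j)$. All terms after $x$ are therefore nonpositive.

Next let $l\le x$. Then $t_l\le t_x\le s$, so $\rho_{s,l}\le\iota_l(A_{j_l})$. If $j_l=p+1$, then $\iota_l$ vanishes identically. Otherwise $j_l\le j$: this is clear when $j_l=0$, $j=p+1$ or $l=x$, and follows from (M) in the remaining case. All terms up to $x$ are therefore nonnegative.

The maximum is thus attained at $x$, which proves \eqref{eq:cost} when $x=0$. When $x\ge1$, the inequality $z(s)\le x$ implies $z(s)=z(t_x)$. Hence $\rho_{s,l}=\rho_{t_x,l}$ for $l\le x$, and \eqref{eq:cost} follows again.

Sum \eqref{eq:cost} over the tokens and subtract \eqref{eq:gain} over $x$. Unused tokens contribute zero, and each $h_x$ either cancels or vanishes. With \eqref{eq:lower},
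\[
\Lambda(f)\le\textstyle\sum_xe_x\le\Lambda(F).
\]

\emph{Step 4: Size.}
The pairs $(k_l,\bar\jmath_l)$ are nondecreasing in $[q]\times\{0,\dots,p\}$, so they take at most $p+q$ values. Hence $U_l=U_{l-1}$ for all but at most $p+q$ indices. Repeated layers have $\rho_{t,l}=0$ and can be deleted or inserted freely. Finally, apply Lemma~\ref{lem:card} to the entropies of $Y$, the $A_j$ and the $B_k$. This preserves \eqref{eq:rho} and $\Lambda(f)$ and gives the alphabet bound. \hfill$\square$

\section{Proof of Theorem~\ref{thm:order}}\label{app:order}
(i) An element comparable with both members of an incomparable pair lies above both or below both. So $\Pi$ splits into linearly ordered levels of size one or two. Write $C_k,C_k'$ for the channels of level $k$, with $C_k'=C_k$ for a level of size one. Add a level $C_0=C_0'=\emptyset$.

Given a description $W$, the variables $U_k=[W,C_k,C_k']$, $k\ge1$, form a chain. Put $h_0=0$. By \eqref{eq:id}, we may define
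\[
h_k=I(U_k;C_k)-F(C_k)=I(U_k;C_k')-F(C_k').
\]
We claim that for every $k$ and every channel $C$ of any level,
\begin{equation}\label{eq:tangent}
F(C)\ge I(U_k;C)-h_k ,
\end{equation}
with equality on level $k$. The equality and the case $k=0$ are immediate. Otherwise let $U'=[W,C_k,C]$. If $C$ is above level $k$, then $U'\succeq U_k$. If it is below, then $U'\preceq U_k$. In both cases \eqref{eq:id} and \eqref{eq:super} give
\begin{align*}
F(C)-F(C_k)&=I(U';C)-I(U';C_k)\\
&\ge I(U_k;C)-I(U_k;C_k),
\end{align*}
which is \eqref{eq:tangent}.

Applied to levels $k-1$ and $k$, \eqref{eq:tangent} gives $\iota_k(C_{k-1})\le h_k-h_{k-1}\le\iota_k(C_k)$. So $\rho_k=h_k-h_{k-1}$ satisfies \eqref{eq:rho}, and the layered profile agrees with $F$ on the family. By Lemma~\ref{lem:card}, the layered vectors with this number of layers form a closed set, so they contain the entire entropy region. Lemma~\ref{lem:ach} gives the reverse inclusion.

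(ii) Let $a$ be incomparable with two elements $a'$ and $b$, named so that $a'\not\le b$. Take the source and channels of Example~\ref{ex:A}. Let $C_\pi$ have two conditionally independent components. The first is $A$ if $\pi\ge a$, and is constant otherwise. The second is $A'$ if $\pi\ge a'$, is $B$ if $\pi\ge b$ and $\pi\not\ge a'$, and is constant otherwise. Since $B\preceq A'$, this family respects $\Pi$. Moreover $(C_a,C_{a'},C_b)=(A,A',B)$. Inequality \eqref{eq:sep} holds on the closed convex hull of the layered vectors, and some code violates it. \hfill$\square$

\section{Proof of Theorems~\ref{thm:two} and~\ref{thm:full}}\label{app:feedback}
Put $A_t=Y_t$ and $B_t=(Y_t,Z_t)$. The quantity $D_t^*(V)$ is the average of a continuous function of $P_{Y|V}$. Lemma~\ref{lem:card} therefore bounds the alphabets and shows that both stated regions are closed.

\emph{Converse.}
The prediction $\hat X_t(J)$ is a function of $[W_t,B_t,A_t]$ and $Y_t(J)$. Hence $D_t\ge D_t^*(V)$ whenever $V\succeq[W_t,B_t,A_t]$.

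For Theorem~\ref{thm:full}, take the chain $V_t=[W_t,Y,A_t]$. By \eqref{eq:id},
\[
\textstyle\sum_{s\le t}R_s\ge F_t(Y)-F_t(A_t)=I(V_t;Y|Y_t).
\]

For Theorem~\ref{thm:two}, take the chain
\[
V_1=[W_1,B_1,A_1],\quad U=[W_1,B_1,A_2],\quad V_2=[W_2,Y,A_2].
\]
The loss constraints hold because $B_2\preceq Y$. Expanding the definition of $\Gamma$ gives
\[
\Gamma=I(V_1;B_1)-I(V_1;A_1)+I(U;Y)-I(U;B_1).
\]
By \eqref{eq:id} for $V_1$ and $F_1(A_1)\ge0$, it follows that
\begin{equation}\label{eq:key}
F_1(B_1)\ge\Gamma-I(U;Y)+I(U;B_1).
\end{equation}
Since $U\preceq[W_1,B_1,Y]$, \eqref{eq:id} and \eqref{eq:super} give $F_1(Y)-F_1(B_1)\ge I(U;Y)-I(U;B_1)$. Adding \eqref{eq:key} yields $R_1\ge F_1(Y)\ge\Gamma$. Next, \eqref{eq:id} for $U$ and \eqref{eq:key} give
\begin{align*}
F_2(A_2)\ge F_1(A_2)&=F_1(B_1)+I(U;A_2)-I(U;B_1)\\
&\ge\Gamma-I(U;Y|Y_2).
\end{align*}
Finally, by \eqref{eq:id} for $V_2$,
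\begin{align*}
R_1+R_2&\ge F_2(Y)=I(V_2;Y|Y_2)+F_2(A_2)\\
&\ge I(V_2;Y|Y_2)+\max\{0,\Gamma-I(U;Y|Y_2)\}.
\end{align*}
This is the stated sum-rate bound.

\emph{Achievability.}
We use the Slepian--Wolf argument in the following form. If $-\frac1n\log P(m|S)$ tends in probability to a limit at most $e$, then $S$ and $\lceil n(e+\delta)\rceil$ random hash bits of $m$ determine $m$ with vanishing error. Indeed, with probability tending to one, $m$ lies in a list of at most $2^{n(e+\delta/2)}$ values determined by $S$.

Split the source into $N$ frames of length $n$. Apply Lemma~\ref{lem:cover} to each frame, and write $m_l[b]$ for the indices of frame $b$. Indices with $b\notin[N]$ are constants. Within a frame, part (b) of that lemma gives
\[
-\tfrac1n\log P(m_l|m^{l-1},C^n)\to I(U_l;Y|U_{l-1},C)
\]
in probability. These limits add across frames, which are independent. We hash the layers along diagonals, an arrangement familiar from space-time coding \cite{foschini}.

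For Theorem~\ref{thm:two}, use the chain $(V_1,U,V_2)$ and the packets
\[
\omega_b=(m_1[b],\,m_2[b-1]),\qquad b\in[N+1].
\]
Both decoders process the packets in order. Just before frame $b$, decoder 1 knows $m_1[b-1]$, the signal $B_1$ on frame $b-1$, and $A_1$ on frame $b$. It can therefore recover $\omega_b$ from a hash of rate $\Gamma+\delta$, in time to use $m_1[b]$. Decoder 2 uses $m_1[b-1]$ and $A_2$ on both frames, and needs rate $I(U;Y|Y_2)+\delta$.

Send one hash of $\omega_b$ at the larger of these two rates, with its initial portion of rate $\Gamma+\delta$ in stage 1. Also send a hash of each $m_3[b]$ at rate $I(V_2;Y|U,Y_2)+\delta$, from which decoder 2 recovers it. Any spare rate in stage 1 carries bits of stage 2.

For Theorem~\ref{thm:full}, use the chain $(V_1,\dots,V_T)$ and the packets
\[
\omega_b=(m_1[b],\,m_2[b-1],\dots,m_T[b-T+1]),
\]
for $b\in[N+T-1]$. Each stage $s$ carries fresh hash bits of every packet, at rate $R_s+\delta$. Before frame $b$, decoder $t$ decodes in order the packets up to $\omega_{b+t-1}$. In each of them, the entries $m_l$ with $l>t$ belong to frames before $b$, so the decoder computes them from the feedback. For each entry with $l\le t$, the lower layers of the same frame lie in earlier packets. The hash rate needed is therefore at most
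\[
\textstyle\sum_{l\le t}I(V_l;Y|V_{l-1},Y_t)+\delta=I(V_t;Y|Y_t)+\delta,
\]
which is available. The decoder then holds $m_1[b],\dots,m_t[b]$.

In both schemes the number of decoding steps does not depend on $n$. Some fixed hashes thus make the total error probability vanish as $n\to\infty$. Decoder $t$ applies the optimal $g$ letter by letter to its codeword for $V_t$ and to $Y_t$. For bounded losses, Lemma~\ref{lem:cover}(a) shows that its loss tends to $D_t^*(V_t)$. For the logarithmic loss, first mix $g$ with the uniform distribution, which bounds the loss at an arbitrarily small cost. The boundary packets multiply the rates by at most $(N+T)/N$. Letting $n\to\infty$, then $N\to\infty$ and $\delta\to0$, completes the proof. \hfill$\square$

\end{document}
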